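# Smoothed Finite-Time Bounds for Two-Time-Scale Stochastic Approximation: How Much Time-Scale Separation Is Free?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-time-scale Stochastic Approximation (SA) solves two coupled fixed point equations with a fast step size $\alpha_n$ and a slow step size $\beta_n\propto 1/n$. When $\beta_n/\alpha_n\to0$, the slow iterate has mean square error $\mathcal O(1/n)$ if the maps are smooth enough at the solution, and it can miss this rate otherwise. We determine how much separation is affordable without smoothness, for Lipschitz maps with arbitrary norm contractions and Markovian noise. Suppose $\alpha_n/\beta_n=\mathcal O(\log n)$. Then for every system and almost every constant offset of its maps, the unmodified slow iterate has error $\mathcal O(1/n)$ and the Gaussian limit of the linear theory, along a set of times of logarithmic density one. For any larger separation, no estimator fed by the same fast iterate has this guarantee. For convex, concave or semi-algebraic maps the threshold becomes polynomial. The error averaged over an offset of size $\sigma$ is $\mathcal O(1/(\sigma n))$ at all times when $\alpha_n=n^{-2/3}$, and this exponent cannot be lowered. The proofs replace Taylor expansion by a square function estimate and a maximal inequality. As applications, we obtain gap-free smoothed $\mathcal O(1/n)$ bounds for SSP Q-learning and for Q-learning with Polyak averaging, with untuned step sizes.

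## I. Introduction

Stochastic Approximation (SA) finds the fixed point of a map from noisy evaluations. In reinforcement learning (RL), optimization and games, two such problems are often nested. They are then solved together by
$$
\begin{aligned}
x_{n+1}&=x_n+\alpha_n\big(f(x_n,y_n)-x_n+\text{noise}\big),\\
y_{n+1}&=y_n+\beta_n\big(g(x_n,y_n)-y_n+\text{noise}\big).
\end{aligned}
$$
The time-scales are *truly separated* if $\beta_n/\alpha_n\to0$. This regime is attractive because the ratio of the step sizes need not be tuned. It includes Polyak–Ruppert averaging [2].

Chandak, Haque and Bambos [1] studied these iterations with arbitrary norm contractions and Markovian noise. They proved a mean square bound of $\mathcal O(n^{-2/3})$ and asked whether $\mathcal O(1/n)$ is possible under true separation. They also asked for the optimal rate of non-linear Polyak–Ruppert averaging with Markovian noise.

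The fast iterate fluctuates at distance $\sqrt{\alpha_n}$ from its target, and a kink at the solution turns this fluctuation into a bias of the slow iterate [3], [4]. Positive results have therefore assumed that the maps are nearly linear at the solution, with a remainder of order greater than one.

The known counterexamples are fragile. Adding a small constant to the maps moves the solution away from the kink. A general Lipschitz map, however, can be rough at every point and every scale, and Rademacher's theorem gives no rate for its remainder. We therefore ask the question of [1] in the sense of smoothed analysis [5]: take *any* Lipschitz contractive system and add a typical constant offset. How far apart can the time-scales be before the rate $1/n$ is lost?

The paper makes five contributions.

1. We prove $\mathbb E\|y_n-y^*\|^2\le C/n+R_n$, where $\sum_nR_n/(n\alpha_n)$ has mean at most $C\log(2/\sigma)$ over a random offset of size $\sigma$ (Theorem 1). No differentiability is assumed, and the noise may be discrete or degenerate.
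2. We show that this summability bound is sharp, and we prove a lower bound for arbitrary estimators (Theorem 2).
3. We identify the exact threshold $\alpha_n/\beta_n=\mathcal O(\log n)$ (Corollary 1). Up to it, almost every problem has the rate and limit law of linear two-time-scale SA at almost all times. Beyond it, no change of the slow update can restore this guarantee.
4. For maps whose derivatives have bounded variation, such as Bellman operators, the threshold for the smoothed error of the iteration is $\alpha_n/\beta_n=\mathcal O(n^{1/3})$, with no exceptional times (Theorem 3). The step size exponents that give $n^{-2/3}$ in [1] thus give the smoothed rate $1/n$.
5. We apply the results to Polyak–Ruppert averaging of an arbitrary contraction and to the three algorithms considered in [1].

### A. Related Work

Konda and Tsitsiklis [6] proved the rate $1/n$ and asymptotic normality for linear two-time-scale SA. Mokkadem and Pelletier [7] treated locally smooth maps. For Lipschitz Euclidean contractions, Doan [8] obtained $\mathcal O(n^{-2/3})$. Chandak [9] improved this to $\mathcal O(\alpha_n)$, which is $\mathcal O(1/n)$ when both step sizes are tuned multiples of $1/n$.

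Under true separation, Han, Li and Zhang [3] proved finite-time $\mathcal O(\beta_n)$ bounds assuming local linearity, and gave a counterexample without it. Sarkar and Aggarwal [4] found the rate $n^{-1}+\alpha_n^{s}$ in a local normal form with a remainder of order $s\in[1,2]$. They also removed the bias when the remainder itself is observed. Theorem 2 shows that such a correction is impossible from noisy evaluations alone.

For Q-learning, tied actions cause a bias of order $\sqrt\alpha$ [10], [11]. The optimal-rate analyses of averaging in [12], [13] assume regularity near $Q^*$. Generic perturbations have been used to avoid degeneracy in semi-algebraic optimization [14] and in model-based RL [15]. There the perturbed problem has a smooth local structure, which need not happen for a Lipschitz map.

Our proofs use Dorronsoro's estimate for affine approximation [16], the noise-averaging device of [9], and the Poisson equation as in [1]. The lower bound combines the two-point method [17] with a dyadic version of the bounded complex Riesz products of Salem and Zygmund [18]. The main new step transfers an estimate that holds on average over space to the trajectory of the algorithm, whose law may be singular.

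### B. Notation

Let $d=d_1+d_2$ and $z=(x,y)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$. Superscripts $x,y$ denote the two blocks of a vector. Both factors carry arbitrary norms, and $\|z\|=\|x\|+\|y\|$. The Euclidean norm and its operator norm are written $|\cdot|$.

The expectation $\mathbb E$ is over the noise, with the offset $\theta$ fixed, and $\mathbb E_\theta$ is over the offset. For a random vector, $\|X\|_q=(\mathbb E\|X\|^q)^{1/q}$. Positive constants $c,C$ depend only on the dimensions, the norms, the step size sequences, the constants in the assumptions, and $q$ where it appears. A set $N\subset\mathbb N$ has *logarithmic density one* if $\sum_{k\in N,\,k\le n}1/k\sim\log n$.

## II. Problem Formulation and Main Results

For an offset $\theta=(u,v)\in\mathbb R^d$ and $n\ge1$, consider
$$
\begin{aligned}
x_{n+1}&=x_n+\alpha_n\big(f(z_n)+u-x_n+\zeta^x(z_n,\theta,Z_n)\big),\\
y_{n+1}&=y_n+\beta_n\big(g(z_n)+v-y_n+\zeta^y(z_n,\theta,Z_n)\big).
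\end{aligned}\tag{1}
$$
Put $h(z)=(f(z),g(z))-z$ and $D_n=\operatorname{diag}(\alpha_n\mathrm{Id},\beta_n\mathrm{Id})$. Then
$$z_{n+1}=z_n+D_n\big(h(z_n)+\theta+\zeta(z_n,\theta,Z_n)\big).$$

**Definition 1.** A map $(f,g)$ is *$(\lambda,\mu,L)$-nested* if it is $L$-Lipschitz, each $f(\cdot,y)$ is a $\lambda$-contraction, and $y\mapsto g(\chi(y),y)$ is a $\mu$-contraction. Here $\chi(y)$ is the fixed point of $f(\cdot,y)$.

These are the conditions imposed on the mean maps in [1]. They make $\chi$ Lipschitz with constant $L/(1-\lambda)$.

**Assumption 1.** There are $\lambda,\mu\in[0,1)$, constants $L,K$, and a Borel set $\Theta\subset\{|\theta|\le K\}$ such that $(f+u,g+v)$ is $(\lambda,\mu,L)$-nested for every $\theta\in\Theta$. The initial point is a Borel function of $\theta$, and $|z_1|+|h(0)|\le K$.

We write $z^*(\theta)=(x^*,y^*)$ for the unique solution of $h(z)+\theta=0$.

**Assumption 2.** The Markov chain $\{Z_n\}$ has kernel $P$ and stationary law $\pi$, and its law does not depend on $\theta$. It satisfies
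$$\sum_{k\ge0}\sup_i\Big\|\Big(\frac{\mathrm{Id}+P}{2}\Big)^k(i,\cdot)-\pi\Big\|_{TV}\le K.$$
The measurable function $\zeta$ is $L$-Lipschitz in $(z,\theta)\in\mathbb R^d\times\mathbb R^d$, has $\pi$-mean zero in its last argument, and satisfies $|\zeta(0,0,i)|\le K$.

This covers every finite irreducible chain, possibly augmented by i.i.d. variables. It is more restrictive than [1] in one respect: the martingale noise must be a Lipschitz function of the iterate, driven by randomness included in $Z_n$. Both Q-learning algorithms in [1] have this form.

**Assumption 3.** We have $\beta_n=\beta_0/n$ with $\beta_0(1-\mu)>1/2$, and $0<\alpha_1\le1$. The sequence $n\alpha_n$ is non-decreasing and unbounded. The sequence $n^{a_0}\alpha_n$ is non-increasing for some $a_0>0$.

Thus $\gamma_n:=\beta_n/\alpha_n\downarrow0$. Examples are $\alpha_n=n^{-a}$ with $0<a<1$, and $\alpha_n=\log(n+1)/n$.

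**Definition 2.** For $\sigma\in(0,1]$, a random offset $\theta\in\Theta$ is *$\sigma$-smooth* if it is independent of $\{Z_n\}$, lies in a ball of radius $K\sigma$, and has density at most $K\sigma^{-d}$.

Next we define the benchmark given by the linear theory. By Rademacher's theorem, $h$ is differentiable outside a null set. The Lipschitz map $-h$ preserves null sets, so $A=\nabla h(z^*(\theta))$ exists for almost every $\theta\in\Theta$. In terms of its blocks, set
$$\Lambda=A_{21}A_{11}^{-1},\qquad S=A_{22}-\Lambda A_{12}.$$
Let $\Gamma$ be the long-run covariance of $(\zeta^y-\Lambda\zeta^x)(z^*,\theta,Z_n)$. The covariance $\Sigma=\Sigma(\theta)$ of [6] solves
$$(\beta_0S+\tfrac12\mathrm{Id})\Sigma+\Sigma(\beta_0S+\tfrac12\mathrm{Id})^{\top}+\beta_0^2\Gamma=0.\tag{2}$$
Let $W_n(\theta)$ be the Euclidean Wasserstein-2 distance between the law of $\sqrt n(y_n-y^*)$ and $\mathcal N(0,\Sigma(\theta))$.

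**Theorem 1.** *Suppose Assumptions 1–3 hold. There are functions $R_n:\Theta\to[0,\infty)$ with the following properties.*

*(a) For all $\theta\in\Theta$ and $n\ge1$,*
$$\mathbb E\|y_n-y^*\|^2\le \frac Cn+R_n(\theta).$$

*(b) For every $\sigma$-smooth offset,*
$$\mathbb E_\theta\sum_{n\ge1}\frac{R_n(\theta)}{n\alpha_n}\le C\log\frac2\sigma .$$
*In particular, the series converges for almost every $\theta\in\Theta$.*

*(c) For almost every $\theta\in\Theta$, $\;W_n(\theta)^2\le nR_n(\theta)+o(1)$.*

At a kink, the excess error can be of order $\alpha_n$ at all times, and the series in (b) is then harmonic. For a typical offset, the series is finite.

### A. Lower Bounds

The lower bounds hold within a simple family $\mathcal G$. Let $d_1=1$ and $d_2=2$, with Euclidean norms. Take $f=0$ and $g(x,y)=G(x)$, where $G$ is any 2-Lipschitz map with $G(0)=0$. Then $\lambda=\mu=0$ and $y^*=G(u)+v$.

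The noise $\zeta=Z_n$ is i.i.d. with independent coordinates. The fast coordinate is uniform on $[-1,1]$, and each slow coordinate has density $\cos^2(\pi t/2)$ on $[-1,1]$. We take $x_1=-1$, $y_1=0$, and $\theta$ uniform on $[0,1]^3$.

An *estimator* $\hat y_n$ is any measurable function of $\theta$, the iterates $x_1,\dots,x_n$, and the evaluations $G(x_k)+v+Z_k^y$ for $k<n$. Neither map depends on $y$, so this includes every replacement of the slow update by another rule using these evaluations.

Let $r_n=2^{-j_n}$ be the smallest integer power of two with $r_n\ge\sqrt{\alpha_n}$.

**Theorem 2.** *Suppose Assumption 3 holds. Let $\delta_j\ge0$ satisfy $\sum_{j\ge0}\delta_j=1$, and put $s_n=n\alpha_n\delta_{j_n}$. There is a random system in $\mathcal G$ such that, for every $n\ge2$, each of the following events has probability at least $1/16$ over the system, the offset and the noise.*

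*(a) For iteration (1) with $\beta_0=1$: $\;|y_n-y^*|^2\ge c\,\alpha_n\delta_{j_n}$.*

*(b) For any given estimator: $\;|\hat y_n-y^*|^2\ge c\min\{s_n,s_n^{1/4}\}/n$.*

Part (a) shows that every summable profile over the scales can occur, so the summability in Theorem 1(b) cannot be strengthened.

### B. Optimal Separation and Step Size Choice

**Corollary 1.** *Suppose Assumption 3 holds.*

*(a) Let $\alpha_n/\beta_n=\mathcal O(\log n)$. For every system satisfying Assumptions 1 and 2, and almost every $\theta\in\Theta$,*
$$\sum_{n\le N}\mathbb E|y_n-y^*|^2=\big(\operatorname{tr}\Sigma(\theta)+o(1)\big)\log N .$$
*Moreover, along a set of times of logarithmic density one, which may depend on $\theta$,*
$$n\,\mathbb E|y_n-y^*|^2\to\operatorname{tr}\Sigma(\theta)\quad\text{and}\quad\sqrt n(y_n-y^*)\Rightarrow\mathcal N(0,\Sigma(\theta)).$$

*(b) Let $\alpha_n/\beta_n\ne\mathcal O(\log n)$. For every estimator there are a system in $\mathcal G$ and a set of offsets of positive measure on which*
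$$\limsup_{N\to\infty}\frac1{\log N}\sum_{n\le N}\mathbb E|\hat y_n-y^*|^2=\infty .$$
*For these offsets, $n\,\mathbb E|\hat y_n-y^*|^2$ is unbounded on every set of logarithmic density one.*

*(c) However slowly $\alpha_n/\beta_n$ grows, for every estimator there are a system in $\mathcal G$ and a set of offsets of positive measure on which $\limsup_n n\,\mathbb E|\hat y_n-y^*|^2=\infty$.*

Parts (a) and (b) give the exact threshold, and show that the plain iteration tolerates as much separation as any estimator. Part (c) shows that the exceptional times in (a) cannot be removed.

## III. A Special Case: Derivatives of Bounded Variation

The maps that arise in RL have kinks, but are more regular than a general Lipschitz map.

**Assumption 4.** On every line parallel to a coordinate axis, the derivative of $h$ along that line has total variation at most $K$.

This holds if each coordinate of $(f,g)$ is convex or concave, with a bound that depends only on $L$ and the norms. It also holds for differences of such Lipschitz maps. It holds for Lipschitz semi-algebraic maps, since their derivatives along lines have a bounded number of monotone pieces.

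**Theorem 3.** *Suppose Assumptions 1–3 hold, $\alpha_n=\alpha_1n^{-a}$ with $0<a<1$, and $\theta$ is $\sigma$-smooth.*

*(a) Under Assumption 4, for all $n\ge1$,*
$$\mathbb E_\theta\mathbb E\|y_n-y^*\|^2\le\frac C\sigma\,n^{-\min\{1,\,3a/2\}}.$$
*If $a>2/3$, then also $n\,\mathbb E_\theta\mathbb E|y_n-y^*|^2\to\mathbb E_\theta\operatorname{tr}\Sigma(\theta)$.*

*(b) There is a system satisfying Assumption 4, with $\beta_0=1$ and a $\sigma$-smooth offset, whose smoothed error is at least $c\,\sigma^{-1}n^{-3a/2}$ for all large $n$.*

*(c) If instead $h$ lies in the Sobolev space $H^s_{\rm loc}$ with $1<s\le2$, the smoothed error is $\mathcal O(n^{-\min\{1,\,as\}})$.*

Hence the iteration has smoothed rate $1/n$ throughout the class of Assumption 4 exactly when $a\ge2/3$. Part (c) recovers the exponent of [4], with regularity in mean square replacing regularity at the solution.

## IV. Proof Outline for Theorem 1

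At time $n$ the algorithm sees $h$ at scale $r_n$. We compare it with a linear iteration built from an affine approximation of $h$ at that scale. The lemmas below are proved in Appendix I.

Fix $\lambda_1\in(\lambda,1)$, $\mu_1\in(\mu,1)$ and $\kappa$ such that
$$\tfrac12<\kappa<\min\{1,\beta_0(1-\mu_1)\},\qquad\text{and put }\tau=\kappa-\tfrac12.$$
Call a map $H$ *admissible* if $H(0)=0$ and $H+\mathrm{Id}$ is $(\lambda_1,\mu_1,L+1)$-nested. Let $\mathcal T=\{n:r_{n+1}\ne r_n\}$ be the set of times at which the scale changes.

### A. Affine Approximation at Every Scale

Let $m=d+5$ and $\nu(t)=(1+|t|)^{-m}$. Define
$$b(p,r)^2=\min_{\ell\text{ affine}}\ \frac1{r^2}\int_{\mathbb R^d}|(h-\ell)(p+rt)|^2\,\nu(t)\,dt .$$
Since $h$ is Lipschitz, $b\le C$. Comparing the weights gives $b(p,r)\le Cb(p',r)$ whenever $|p-p'|\le\sqrt d\,r$. The first lemma is a weighted form of Dorronsoro's estimate [16].

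**Lemma 1.** *Let $B$ be a ball of radius between $\sigma$ and $C\sigma$, and put $\bar b(r)^2=\sigma^{-d}\int_Bb(p,r)^2dp$. Then $\sum_{j:\,2^{-j}\le\sigma}\bar b(2^{-j})^2\le C$.*

An average of nested linear maps need not be nested, so the best affine approximation may be unstable. The next lemma repairs this.

**Lemma 2.** *Let $I$ be a dyadic cube with side $r$ and center $p_I$ that meets $z^*(\Theta)$, and put $b_I=b(p_I,r)$. There is an affine map $\ell_I$ with admissible linear part $A_I$ such that $e_I=h-\ell_I$ is $C$-Lipschitz and*
$$|e_I(p_I)|\le Cr,\qquad \int|e_I(p_I+rt)|^2\nu(t)\,dt\le Cr^2b_I^2.\tag{3}$$
*If $h$ is differentiable at $p\in z^*(\Theta)$, then $A_I\to\nabla h(p)$ as $I$ shrinks to $p$.*

Bound (3) controls $e_I$ only on average, while the iterate could concentrate where $e_I$ is large. The next lemma lets us move the point of evaluation. Let $\mathcal M_I(w)$ be the supremum of the averages of $|e_I|$ over balls with center $w$ and radius at most $2r$.

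**Lemma 3.** *For every $\eta\in(0,1]$ and all $z,w,\xi\in\mathbb R^d$,*
$$|e_I(z)|\le\eta|z-w|+C_\eta\mathcal M_I(w)+C_\eta\, r\,b_I\Big(1+\frac{|z-p_I|}r\Big)^{1+m/2},\tag{4}$$
$$\int_I\mathcal M_I(p+\xi)^2\,dp\le Cr^{d+2}b_I^2\Big(1+\frac{|\xi|}r\Big)^m.\tag{5}$$

### B. Averaged Noise and Stability

Let $\varphi_n(\cdot)$ be random functions on the state space, determined by $Z_1,\dots,Z_n$, with $\pi$-mean zero. Fix $q\ge2$. Suppose that $\sup_i\|\varphi_n(i)\|$ and $\sup_i\|\varphi_{n+1}(i)-\varphi_n(i)\|$ are dominated by random variables with $L^q$ norms $m_n$ and $m_n'$. Define
$$U_1=0,\qquad U_{n+1}=(1-\alpha_n)U_n+\alpha_n\varphi_n(Z_n).$$

**Lemma 4.** *Let $s\in\{0,1/2\}$. If $m_k\le M\alpha_k^s$ and $m'_k\le M(\alpha_k+1_{\mathcal T}(k))$ for $k<n$, then $\|U_n\|_q\le CM\alpha_n^{s+1/2}$.*

**Lemma 5.** *There is a constant $\eta_0>0$ with the following property. Let $H_n$ be deterministic admissible maps with $H_{n+1}=H_n$ for $n\notin\mathcal T$. Suppose*
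$$w_{n+1}=w_n+D_n\big(H_n(w_n)+\varphi_n(Z_n)+\iota_n\big),\qquad\|\iota_n\|_q\le\eta_0\|w_n\|_q+\varepsilon_n.$$
*Put $\bar\varepsilon_n=\varepsilon_n+\|U_n\|_q+\|U_{n+1}\|_q$. Then:*

*(a) $\|w_n^y\|_q\le C\big(n^{-\kappa}\|w_1\|_q+\|U_n\|_q+\sum_{k<n}(k/n)^\kappa\,\bar\varepsilon_k/k\big)$.*

*(b) If $\|w_1\|_q\le M$ and $\bar\varepsilon_k\le M\sqrt{\alpha_k}$ for $k<n$, then $\|w_n\|_q\le CM\sqrt{\alpha_n}$.*

### C. Proof Sketch

Fix $\theta\in\Theta$ and put $p=z^*(\theta)$, so that $\theta=-h(p)$. Let $I_n$ be the dyadic cube of side $r_n$ containing $p$. Write $p_n,A_n,e_n$ for $p_{I_n},A_{I_n},e_{I_n}$. Define the comparison process
$$\xi_1=0,\qquad\xi_{n+1}=\xi_n+D_n\big(A_n\xi_n+\zeta(p_n,-h(p_n),Z_n)\big).\tag{6}$$
The cubes are nested, so **$\xi_n$ is the same random vector for all solutions $p$ in $I_n$**. Thus $p\mapsto p+\xi_n$ is a translation on each cube, and (5) applies whatever the law of $\xi_n$ may be.

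**Lemma 6.** *For every $q\ge2$, $\;\|z_n-p\|_q+\|\xi_n\|_q\le C\sqrt{\alpha_n}$.*

**Lemma 7.** *We have $\|\xi_n^y\|_2\le C/\sqrt n$. If $h$ is differentiable at $p$, the law of $\sqrt n\,\xi_n^y$ converges to $\mathcal N(0,\Sigma(\theta))$ in Wasserstein-2 distance.*

It remains to bound $\Delta_n=z_n-p-\xi_n$. We use (4) to replace $z_n$ by $p+\xi_n$ inside $e_n$. This costs a small multiple of $|\Delta_n|$, which Lemma 5 absorbs.

**Lemma 8.** *There are functions $0\le\varepsilon_n(\theta)\le C\sqrt{\alpha_n}$ such that*
$$\|\Delta_n^y\|_2^2\le Cn^{-1-\tau}\sum_{k\le n}k^\tau(\varepsilon_k^2+\alpha_k^2).\tag{7}$$
*For a $\sigma$-smooth offset there is a ball $B$ as in Lemma 1 such that $\mathbb E_\theta\,\varepsilon_n^2\le C\alpha_n\bar b(r_n)^2$ whenever $r_n\le\sigma$.*

Theorem 1 follows by summing over the scales with Lemma 1.

## V. Applications to Reinforcement Learning and Optimization

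Consider a finite MDP that is irreducible under every stationary policy. One trajectory $(X_n,a_n)$ is sampled with a fixed policy that gives every action positive probability. The costs are $k=k_0+k'$, where $k_0$ is arbitrary and the entries of $k'$ are independent and uniform on $[-\sigma,\sigma]$. Errors are measured from the solution for the costs $k$.

### A. SSP Q-Learning for Average Cost MDPs

Fix a reference state $i_0$. The algorithm of [19], without projection as in [1], updates the visited entry and the estimate of the optimal average cost $\rho^*$:
$$
\begin{aligned}
Q_{n+1}(X_n,a_n)&=(1-\alpha_n)Q_n(X_n,a_n)+\alpha_n\Big(k(X_n,a_n)-\rho_n+1\{X_{n+1}\ne i_0\}\min_aQ_n(X_{n+1},a)\Big),\\
\rho_{n+1}&=\rho_n+\tfrac1n\min_aQ_n(i_0,a).
\end{aligned}
$$

**Corollary 2.** *With $\alpha_n=n^{-2/3}$, we have $\mathbb E_{k'}\mathbb E|\rho_n-\rho^*|^2\le C/(\sigma n)$ for all $n$. The constant depends on $k_0$ only through its largest absolute entry.*

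No action gap enters the bound, and neither step size depends on the MDP. The $\mathcal O(1/n)$ bound of [1] holds for every cost, but requires both step sizes to be tuned.

### B. Polyak–Ruppert Averaging and Discounted Q-Learning

Let $f(x,y)=F(x)$, $g(x,y)=x$, $v=0$ and $\beta_n=1/n$, with no slow noise and with fast noise depending only on $(x_n,u,Z_n)$. Then $y_{n+1}$ is the average of $x_1,\dots,x_n$.

**Corollary 3.** *(a) Let $F$ be any contraction in any norm, let Assumption 2 hold, and take $\alpha_n=\log(n+1)/n$. For almost every $u$, the averages satisfy Corollary 1(a) with the Polyak–Ruppert covariance $\Sigma=J^{-1}\Gamma_0J^{-\top}$. Here $J=\nabla F(x^*)-\mathrm{Id}$, and $\Gamma_0$ is the long-run covariance of the noise at $x^*$.*

*(b) For asynchronous discounted Q-learning with $\alpha_n=n^{-2/3}$, the averages satisfy $\mathbb E_{k'}\mathbb E\max_{i,a}|\bar Q_n(i,a)-Q^*(i,a)|^2\le C/(\sigma n)$, with the same dependence on $k_0$ as in Corollary 2.*

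### C. Learning Generalized Nash Equilibria

The algorithm of [1] for strongly monotone games has $f(x,y)=x+\alpha'(F(x)-A^\top y)$ and $g(x,y)=y+\beta'(Ax-b)$. Here $F$ is the gradient operator, $Ax=b$ is a constraint of full row rank, and $y$ is the multiplier. An offset adds linear terms to the utilities and changes $b$. The contraction factors in [1, Proposition 2] depend on neither, so Assumption 1 holds on any bounded set of offsets. With bounded i.i.d. noise, Theorem 1 therefore applies to the multipliers. If $F$ is semi-algebraic, Theorem 3 gives them the smoothed rate $1/n$ with $\alpha_n=n^{-2/3}$.

## VI. Conclusion

For Lipschitz two-time-scale SA, a separation of order $\log n$ is free for almost every problem at almost all times. No estimator can guarantee the same under a larger separation. For Bellman-type maps, a separation of order $n^{1/3}$ is free in the smoothed sense at all times.

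The results concern the solution of the perturbed problem, and the lower bounds concern access through noisy evaluations only. We have not tracked the dependence of the constants on the dimension, and Lemma 3 introduces a factor exponential in $d$. Whether polynomial dependence is possible remains open, as does the case where the chain is controlled by the iterates.

## Appendix I. Proof for Theorem 1

We use the following consequences of Assumption 3, valid for $k\le n$:
$$\alpha_n\le\alpha_k\le\frac nk\alpha_n,\qquad\alpha_n\ge\frac{\alpha_1}n,\qquad0\le\gamma_n-\gamma_{n+1}\le\frac{\gamma_n}n .$$
The auxiliary Lemmas 9 and 10 are in Appendix V.

### A. Proof for Lemma 1: Square Function Estimate

Let $p_0$ be the center of $B$. Choose a smooth cutoff $\psi$ equal to one on $2B$ and zero outside $3B$, with $|\nabla\psi|\le C/\sigma$ and $|\nabla^2\psi|\le C/\sigma^2$. Put $\tilde h=\psi\cdot(h-h(p_0))$. This map is $C$-Lipschitz, and $\int|\nabla\tilde h|^2\le C\sigma^d$.

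For $p\in B$, the values of $h-h(p_0)$ and $\tilde h$ at $p+rt$ differ by at most $Cr|t|\,1\{r|t|\ge\sigma\}$. Hence
$$b(p,r)^2\le2\tilde b(p,r)^2+C(r/\sigma)^3,$$
where $\tilde b$ is defined from $\tilde h$.

Let $\mathcal F$ be the Fourier transform, and define $\tilde h_r$ by $\mathcal F\tilde h_r(\omega)=e^{-r^2|\omega|^2}\mathcal F\tilde h(\omega)$. To bound $\tilde b(p,r)$, use the affine map $p+rt\mapsto\tilde h(p)+r\nabla\tilde h_r(p)t$. For fixed $t$, its error as a function of $p$ is obtained from $\tilde h$ by a Fourier multiplier of modulus
$$\big|e^{irt\cdot\omega}-1-i\,rt\cdot\omega\,e^{-r^2|\omega|^2}\big|\le C(1+|t|)^2\min\{r|\omega|,1\}^2 .$$
The function $(1+|t|)^4\nu(t)$ is integrable. Plancherel's theorem therefore gives
$$\bar b(r)^2\le\frac C{\sigma^dr^2}\int\min\{r|\omega|,1\}^4\,|\mathcal F\tilde h(\omega)|^2d\omega+C\Big(\frac r\sigma\Big)^3.\tag{8}$$
The sum of $r^{-2}\min\{r|\omega|,1\}^4$ over dyadic $r$ is at most $C|\omega|^2$. Summing (8) over dyadic $r\le\sigma$ gives at most $C\sigma^{-d}\int|\nabla\tilde h|^2+C\le C$. ∎

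### B. Proof for Lemma 2: Admissible Approximations

Let $\ell$ attain the minimum defining $b_I$. After rescaling, $\ell$ is the orthogonal projection in $L^2(\nu)$ of
$$t\mapsto\big(h(p_I+rt)-h(p_I)\big)/r\tag{9}$$
onto the affine maps. The map (9) is bounded by $C|t|$, so the projection has bounded coefficients. Thus $h-\ell$ is $C$-Lipschitz and satisfies (3).

We claim that there is a constant $c_*>0$ such that $\ell$ has an admissible linear part whenever $b_I\le c_*$. Otherwise there are systems $h_j$ with the same constants, and cubes $I_j$ of side $t_j$, such that $b_{I_j}\to0$ and the linear parts $A_j$ are not admissible. Passing to a subsequence, assume $A_j\to A$.

The rescaled errors are uniformly Lipschitz and tend to zero in $L^2(\nu)$, so they tend to zero locally uniformly. Choose a solution $q_j\in I_j$. Then
$$H_j(t):=\frac{h_j(q_j+t_jt)-h_j(q_j)}{t_j}\longrightarrow At\qquad\text{for every }t.$$
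Each $H_j+\mathrm{Id}$ is $(\lambda,\mu,L)$-nested, because it is conjugate by a translation and a dilation to a map in Assumption 1. This property passes to pointwise limits, since fixed points of $\lambda$-contractions converge when the maps do. Hence $A+\mathrm{Id}$ is $(\lambda,\mu,L)$-nested.

For a matrix, the three constants are the operator norms of $\mathrm{Id}+A_{11}$, of $\mathrm{Id}+A_{22}-A_{21}A_{11}^{-1}A_{12}$, and of $\mathrm{Id}+A$. They are continuous at $A$. So $A_j$ is admissible for large $j$, which is a contradiction.

Set $\ell_I=\ell$ if $b_I\le c_*$. Otherwise set $\ell_I(z)=h(p_I)-(z-p_I)$. Its linear part $-\mathrm{Id}$ is admissible, and the integral in (3) is at most $Cr^2\le Cr^2b_I^2/c_*^2$.

If $h$ is differentiable at $p$ and $I$ shrinks to $p$, then (9) converges to $\nabla h(p)t$ in $L^2(\nu)$ by dominated convergence. Hence $b_I\to0$ and $A_I\to\nabla h(p)$. ∎

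### C. Proof for Lemma 3: Moving the Point of Evaluation

Let $L_e\ge1$ be the Lipschitz bound from Lemma 2, and put $t=|e_I(z)|$. We may assume $t>\eta|z-w|$.

Suppose first that $t\le\eta r$. We have $|e_I|\ge t/2$ on the ball with center $z$ and radius $t/(2L_e)$. This ball lies inside the ball with center $w$ and radius $2t/\eta\le2r$. Therefore $\mathcal M_I(w)\ge(t/2)(\eta/(4L_e))^d$, which gives (4).

Suppose next that $t>\eta r$. Then $|e_I|\ge\eta r/2$ on the ball with center $z$ and radius $\eta r/(2L_e)$. By (3),
$$1\le C_\eta b_I^2(1+|z-p_I|/r)^m.$$
Multiplying the bound $t\le Cr(1+|z-p_I|/r)$ by the square root of this inequality gives (4).

For $p\in I$, the value $\mathcal M_I(p+\xi)$ depends only on $e_I$ in the ball $B'$ with center $p_I+\xi$ and radius $(2+\sqrt d)r$. The Hardy–Littlewood maximal operator is bounded on $L^2$, so the left side of (5) is at most $C\int_{B'}|e_I|^2$. On $B'$, the weight in (3) is at least $c(1+|\xi|/r)^{-m}$. This proves (5). ∎

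### D. Proof for Lemma 4: Averaged Noise

We have $U_n=\sum_{k<n}N_k\varphi_k(Z_k)$, where $N_k=\alpha_k\Pi_{k,n}$ and $\Pi_{k,n}=\prod_{j=k+1}^{n-1}(1-\alpha_j)$. These weights satisfy $N_k^2\le\alpha_kN_k$ and
$$|N_k-N_{k-1}|=\Pi_{k,n}|\alpha_k-\alpha_{k-1}(1-\alpha_k)|\le C\alpha_kN_k.$$
Lemma 9 gives
$$\|U_n\|_q\le CM\Big(\sum_{k<n}\Pi_{k,n}\alpha_k^{2+2s}\Big)^{1/2}+CM\sum_{k<n}\Pi_{k,n}\big(\alpha_k+1_{\mathcal T}(k)\big)\alpha_k .$$
By Lemma 10(b), this is at most $CM(\alpha_n^{s+1/2}+\alpha_n)$. ∎

### E. Proof for Lemma 5: Stability

*Removing the noise.* Put $\bar w_n=w_n-(U_n^x,\gamma_nU_n^y)$. Substitution gives $\bar w_{n+1}=\bar w_n+D_n(H_n(\bar w_n)+\bar\iota_n)$, where
$$\bar\iota_n=\iota_n+H_n(w_n)-H_n(\bar w_n)+U_n+\Big(0,\frac{\gamma_n-\gamma_{n+1}}{\beta_n}U^y_{n+1}\Big).$$
Hence $E_n:=\|\bar\iota_n\|_q\le\eta_0\|\bar w_n\|_q+C\bar\varepsilon_n$.

*Recursive bounds.* Let $\chi_n$ be the fast fixed point map of $H_n+\mathrm{Id}$. It is $C$-Lipschitz and vanishes at zero. Put
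$$X_n=\|\bar w_n^x-\chi_n(\bar w_n^y)\|_q,\qquad Y_n=\|\bar w_n^y\|_q.$$
Then $\|\bar w_n\|_q\le C(X_n+Y_n)$. The target of the fast iterate moves by
$$\|\chi_{n+1}(\bar w^y_{n+1})-\chi_n(\bar w_n^y)\|\le C\|\bar w^y_{n+1}-\bar w_n^y\|+C1_{\mathcal T}(n)\|\bar w_n^y\|.$$
Once $\beta_n\le1$, the two contraction properties give
$$
\begin{aligned}
X_{n+1}&\le(1-(1-\lambda_1)\alpha_n)X_n+\alpha_nE_n+C\beta_n(X_n+Y_n+E_n)+C1_{\mathcal T}(n)Y_n,\\
Y_{n+1}&\le(1-(1-\mu_1)\beta_n)Y_n+C\beta_n(X_n+E_n).
\end{aligned}
$$
Let $c_1=(1-\lambda_1)/2$. For small $\eta_0$ and $n\ge n_0$, with $n_0$ large, it follows that
$$
\begin{aligned}
X_{n+1}&\le(1-c_1\alpha_n)X_n+C_0\big[(\eta_0+\gamma_n)\alpha_n+1_{\mathcal T}(n)\big]Y_n+C_0\alpha_n\bar\varepsilon_n,\\
Y_{n+1}&\le\big(1-(1-\mu_1-C_0\eta_0)\beta_n\big)Y_n+C_0\beta_n(X_n+\bar\varepsilon_n).
\end{aligned}\tag{10}
$$
Here $C_0$ does not depend on $\eta_0$ or $n_0$.

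*Combining the bounds.* Put $C_1=(C_0+1)/c_1$ and $T_n=Y_n+C_1\gamma_nX_n$. In the resulting bound for $T_{n+1}$, the coefficient of $X_n$ is at most $C_1\gamma_n-\beta_n$. This is at most $(1-\beta_n)C_1\gamma_n$ once $C_1\gamma_n\le1$.

Fix $\kappa'\in(\kappa,\beta_0(1-\mu_1))$. After decreasing $\eta_0$ and increasing $n_0$,
$$T_{n+1}\le\big(1-\kappa'/n+C\gamma_n1_{\mathcal T}(n)\big)T_n+C\bar\varepsilon_n/n .$$
By Lemma 10(a), the interval $[k,n]$ contains at most $1+\log_4(n/k)$ elements of $\mathcal T$. If $\gamma_{n_0}$ is small enough, the product of the factors between times $k\ge n_0$ and $n$ is therefore at most $C(k/n)^\kappa$. For $n\le n_0$, linear growth gives $\|\bar w_n\|_q\le C(\|w_1\|_q+\sum_{k<n}\bar\varepsilon_k)$. Iterating,
$$Y_n\le Cn^{-\kappa}\|w_1\|_q+C\sum_{k<n}(k/n)^\kappa\bar\varepsilon_k/k .$$
This proves (a).

Under the hypothesis of (b), the last display gives $Y_k\le CM\sqrt{\alpha_k}$ for $k\le n$, because $\kappa>1/2$ and $\alpha_j\le(k/j)\alpha_k$ for $j\le k$. The first line of (10) becomes
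$$X_{k+1}\le(1-c_1\alpha_k)X_k+CM(\alpha_k+1_{\mathcal T}(k))\sqrt{\alpha_k}.$$
Lemma 10(b) yields $X_n\le CM\sqrt{\alpha_n}$. Since $\|U_n\|_q\le\bar\varepsilon_{n-1}$, part (b) follows. ∎

### F. Proof for Lemma 6: Moment Bounds

Let $\theta\in\Theta$, and let $\chi$ be the corresponding fast fixed point map. For every $z=(x,y)$,
$$(1-\lambda)\|x-\chi(y)\|\le\|h^x(z)+u\|,\qquad(1-\mu)\|y-y^*\|\le\|h^y(z)+v\|+L\|x-\chi(y)\|.$$
Thus $\|z-z^*(\theta)\|\le C\|h(z)+\theta\|$. In particular,
$$|z^*(\theta)|\le C,\qquad|z^*(\theta)-z^*(\theta')|\le C|\theta-\theta'|\quad\text{on }\Theta.\tag{11}$$

Apply Lemmas 4 and 5(b) with $w_k=z_k-p$, $H_k(w)=h(p+w)+\theta$, $\varphi_k=\zeta(z_k,\theta,\cdot)$ and $\iota_k=0$. For $M=C(1+\max_{k<n}\|z_k-p\|_q)$, we have $m_k\le M$ and $m_k'\le M\alpha_k$ when $k<n$. Hence
$$\|z_n-p\|_q\le C\sqrt{\alpha_n}\Big(1+\max_{k<n}\|z_k-p\|_q\Big).$$
The factor $C\sqrt{\alpha_n}$ is eventually below $1/2$, so the maximum is bounded by a constant. This proves the first bound.

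For (6), take $H_k=A_k$ and $\varphi_k=\zeta(p_k,-h(p_k),\cdot)$. Then $m_k\le C$ and $m_k'\le C1_{\mathcal T}(k)$, and the same two lemmas apply. ∎

### G. Proof for Lemma 7: The Comparison Process

We eliminate the fast variable as in the linear theory [6], [7]. Define $\Lambda_k,S_k$ from $A_k$ as in Section II, and put $\varphi_k=(\zeta^y-\Lambda_k\zeta^x)(p_k,-h(p_k),\cdot)$. These objects are bounded and change only at times in $\mathcal T$. By (6),
$$\xi^y_{k+1}=(\mathrm{Id}+\beta_kS_k)\xi_k^y+\beta_k\varphi_k(Z_k)+\gamma_k\Lambda_k(\xi^x_{k+1}-\xi_k^x).$$
Let $\Phi_{k,n}=(\mathrm{Id}+\beta_{n-1}S_{n-1})\cdots(\mathrm{Id}+\beta_{k+1}S_{k+1})$. Each $\mathrm{Id}+S_k$ is a $\mu_1$-contraction, so
$$|\Phi_{k,n}|\le C(k/n)^\kappa,\qquad|\Phi_{k,n}-\Phi_{k-1,n}|\le C(k/n)^\kappa/k .$$
Unrolling the recursion,
$$\xi_n^y=\sum_{k<n}\beta_k\Phi_{k,n}\varphi_k(Z_k)+\sum_{k<n}\gamma_k\Phi_{k,n}\Lambda_k(\xi^x_{k+1}-\xi^x_k).$$

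Sum the second term by parts, and use Lemma 6 with $\gamma_k\sqrt{\alpha_k}=\sqrt{\beta_0\gamma_k/k}$. Its $L^2$ norm, multiplied by $\sqrt n$, is at most
$$C\sqrt{\gamma_n}+C\sum_{2\le k<n}(k/n)^\tau\big(1/k+1_{\mathcal T}(k-1)\big)\sqrt{\gamma_k}\longrightarrow0 .$$

Apply (15) to the first term, with $N_k=\beta_k\Phi_{k,n}$. We have $|N_k|\le Cn^{-\kappa}k^{\kappa-1}$ and $|N_k-N_{k-1}|\le Cn^{-\kappa}k^{\kappa-2}$. Since $\kappa<1$, all terms other than the martingale total at most $Cn^{-\kappa}$. Hence, uniformly in $\theta$,
$$\sqrt n\,\xi_n^y=\sqrt n\sum_{k<n}\beta_k\Phi_{k,n}M_{k+1}+o(1)\quad\text{in }L^2,$$
where $M_{k+1}=V_k(Z_{k+1})-PV_k(Z_k)$ is bounded. Burkholder's inequality bounds the $L^4$ norm of the martingale term by $C$. This proves the first claim. The indices $k\le tn$ contribute at most $Ct^\tau$ in $L^2$.

Now suppose $h$ is differentiable at $p$. By Lemma 2, $S_k\to S$, and $V_k$ converges uniformly to the Poisson solution for $(\zeta^y-\Lambda\zeta^x)(p,\theta,\cdot)$. Fix $t\in(0,1)$. Uniformly over $tn<k<n$, we have $\Phi_{k,n}-(k/n)^{-\beta_0S}\to0$, and the martingale increments are $\mathcal O(n^{-1/2})$.

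Up to $o(1)$, the conditional covariance of $M_{k+1}$ is a bounded function of $Z_k$ with $\pi$-mean $\Gamma$. By Lemma 9, the predictable covariance of the part $k>tn$ therefore converges in probability to
$$\beta_0^2\int_t^1s^{-\beta_0S}\,\Gamma\,s^{-\beta_0S^\top}s^{-2}\,ds .$$
Apply the martingale central limit theorem and let $t\downarrow0$. The integral converges to the solution of (2). The $L^4$ bound upgrades weak convergence to Wasserstein-2 convergence. ∎

### H. Proof for Lemma 8: The Non-Linear Remainder

We have $h(z_n)+\theta=A_n(z_n-p)+e_n(z_n)-e_n(p)$. Subtracting (6) from (1),
$$\Delta_{n+1}=\Delta_n+D_n\big(A_n\Delta_n+\varphi_n(Z_n)+\iota_n\big),$$
where $\iota_n=e_n(z_n)-e_n(p)$ and $\varphi_n=\zeta(z_n,\theta,\cdot)-\zeta(p_n,-h(p_n),\cdot)$.

By Lemma 6, $m_n\le C\sqrt{\alpha_n}$ and $m_n'\le C(\alpha_n+1_{\mathcal T}(n))$. Lemma 4 gives $\|U_n\|_2\le C\alpha_n$.

Apply (4) with $z=z_n$ and $w=p+\xi_n$. Take $\eta$ to be a small multiple of $\eta_0$, to allow for the equivalence of norms. Lemma 6 with $q=m+2$ controls the last term of (4). We obtain $\|\iota_n\|_2\le\eta_0\|\Delta_n\|_2+\varepsilon_n$, where
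$$\varepsilon_n^2=C\Big(\mathbb E\,\mathcal M_{I_n}(p+\xi_n)^2+|e_n(p)|^2+r_n^2b_{I_n}^2\Big).\tag{12}$$
Since $|e_n(z)|\le C(r_n+|z-p_n|)$, we have $\varepsilon_n\le C\sqrt{\alpha_n}$.

Lemma 5(a) now gives
$$\|\Delta_n^y\|_2\le C\Big(n^{-\kappa}+\alpha_n+\sum_{k<n}(k/n)^\kappa\frac{\varepsilon_k+\alpha_k}k\Big).$$
Square this and apply Cauchy–Schwarz with the weights $(k/n)^\tau/k$, whose sum is bounded. This gives (7). The terms $n^{-2\kappa}$ and $\alpha_n^2$ are both absorbed by $Cn^{-1-\tau}\sum_{k\le n}k^\tau\alpha_k^2$.

Now let $\theta$ be $\sigma$-smooth. By (11), $p$ lies in a ball of radius $C\sigma$. Enlarge it to a ball $B$ containing every dyadic cube of side at most $\sigma$ that meets it. Since $\theta=-h(p)$ and $h$ is Lipschitz, $p$ has density at most $C\sigma^{-d}$.

Fix a cube $I$ of side $r_n\le\sigma$ that meets the range of $p$. The vector $\xi_n$ does not depend on $p\in I$, so (12) defines $\varepsilon_n$ on all of $I$. By Fubini's theorem, (3), (5) and Lemma 6,
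$$\int_I\varepsilon_n^2\,dp\le Cr_n^{d+2}b_I^2\;\mathbb E\Big(1+\frac{|\xi_n|}{r_n}\Big)^m\le C\alpha_n\int_Ib(p,r_n)^2dp .$$
Summing over $I$ and using the density bound completes the proof. ∎

### I. Proof for Theorem 1

Let $R_n$ be a sufficiently large constant multiple of the right side of (7). Since $y_n-y^*=\xi_n^y+\Delta_n^y$, parts (a) and (c) follow from Lemmas 7 and 8. The term $o(1)$ in (c) is bounded uniformly in $\theta$.

For (b), exchange the sums and use that $n\alpha_n$ is non-decreasing:
$$\sum_n\frac{R_n}{n\alpha_n}\le C\sum_k\frac{k^\tau(\varepsilon_k^2+\alpha_k^2)}{k\alpha_k}\sum_{n\ge k}n^{-1-\tau}\le C\sum_k\frac{\varepsilon_k^2}{k\alpha_k}+C\sum_k\frac{\alpha_k}k .$$
The last series converges. In the other series, group the indices by the value of $r_k$. By Lemma 10(a), each group has $\sum1/k\le C$.

There are at most $\log_2(2/\sigma)$ groups with $r_k>\sigma$, and each contributes at most $C$. By Lemmas 8 and 1, the remaining groups have total mean at most $C\sum_{2^{-j}\le\sigma}\bar b(2^{-j})^2\le C$.

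If $\Theta$ has positive measure, the uniform law on it is 1-smooth after enlarging $K$. This gives convergence almost everywhere. ∎

## Appendix II. Proofs for Theorem 2 and Corollary 1

### A. The Fast Iterate

In $\mathcal G$, given $\theta$, the iterate $x_k$ is a constant plus a weighted sum of independent uniform variables. Its density is therefore log-concave for $k\ge2$. Its variance satisfies
$$\operatorname{Var}x_{k+1}=(1-\alpha_k)^2\operatorname{Var}x_k+\alpha_k^2/3,$$
and induction gives $\operatorname{Var}x_k\ge\alpha_1\alpha_k/6$ for $k\ge2$. A log-concave density on $\mathbb R$ is bounded by the reciprocal of its standard deviation. Thus, for every interval $I$,
$$\mathbb P(x_k\in I)\le C|I|/\sqrt{\alpha_n},\qquad2\le k\le n.\tag{13}$$

### B. The Random System

Identify $\mathbb R^2$ with $\mathbb C$. For $j\ge0$, put $a_j^2=\frac1{200}\sum_l2^{-|l-j|}\delta_l$. Then
$$a_j^2\ge\delta_j/200,\qquad\sum_ja_j^2\le1/64,\qquad1/2\le a_{j+1}^2/a_j^2\le2 .$$
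Give each dyadic interval $I$ an independent uniform sign $\epsilon_I$. Let $\mathsf h_I$ equal $1$ on its left half and $-1$ on its right half. Write $I(j,x)$ for the dyadic interval of length $2^{-j}$ containing $x$. Define
$$F_J(x)=\prod_{0\le j<J}\big(1+i\,a_j\,\epsilon_{I(j,x)}\mathsf h_{I(j,x)}(x)\big),\qquad G_J(x)=\int_0^xF_J.$$
We have $|F_J|=\prod_{j<J}(1+a_j^2)^{1/2}\in[1,2]$. The difference $F_{J+1}-F_J$ has modulus at most $2a_J$, and has integral zero on each dyadic interval of length $2^{-J}$. Hence $|G_{J+1}-G_J|\le a_J2^{-J}$, and $G_J$ converges to a 2-Lipschitz map $G$.

Let $I=[t,t+2^{-j})$, and let $\tilde G$ be obtained by flipping $\epsilon_I$. We claim that
$$G=\tilde G\ \text{ off }I,\qquad|G-\tilde G|\le4a_j|I|,\qquad|G-\tilde G|\ge\tfrac14a_j|I|\ \text{ on the second quarter of }I.\tag{14}$$

For $J>j$, the integral $\int_IF_J=|I|F_j(t)$ does not depend on $\epsilon_I$. This gives the first claim. On $I$,
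$$F_J-\tilde F_J=2i\,a_j\epsilon_I\mathsf h_I\,F_j(t)\,F_{j,J},$$
where $F_{j,J}$ is the product of the factors with indices strictly between $j$ and $J$. Since $|F_jF_{j,J}|\le2$, the second claim follows.

The estimate used for $G_{J+1}-G_J$ also gives, for $x\in I$,
$$\Big|\int_t^xF_{j,J}-(x-t)\Big|\le\sum_{l>j}a_l2^{-l}\le|I|/8.$$
If $x$ is in the second quarter, then $\mathsf h_I=1$ on $[t,x]$ and $x-t\ge|I|/4$. As $|F_j|\ge1$, the third claim follows.

### C. Proof for Theorem 2

Fix a level $j$, to be chosen below, and put $I=I(j,u)$. With probability $1/4$, the point $u$ lies in the second quarter of $I$. Condition on such a $\theta$ and on all signs except $\epsilon_I$. By (14), the two possible values of $y^*$ are at distance at least $a_j|I|/4$.

Let $N_I$ count the indices $k<n$ with $x_k\in I$. Since $x_1\notin I$, (13) gives $\mathbb EN_I\le C(n-1)|I|/\sqrt{\alpha_n}$.

*(a)* Take $j=j_n+j_0$, with a constant $j_0$ so large that $\mathbb EN_I\le(n-1)/64$. For $\beta_0=1$, the iterate $y_n$ is the average of the first $n-1$ evaluations. Run both systems with the same noise. By (14), their outputs differ by at most $4a_j|I|N_I/(n-1)$, which is at most $a_j|I|/8$ with probability at least $1/2$.

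On this event, one of the two errors is at least $a_j|I|/16$. Such an error therefore has total probability at least $\frac14\cdot\frac12\cdot\frac12$. Finally, $a_j^2|I|^2\ge c\,\delta_{j_n}\alpha_n$.

*(b)* The square root of the slow noise density is Lipschitz with compact support. So the squared Hellinger distance between this density and its shift by $w$ is at most $C|w|^2$. The fast trajectory has the same law in both systems, and given that trajectory the slow evaluations are independent. The squared Hellinger distance between the two laws of the data is thus at most
$$Ca_j^2|I|^2\,\mathbb EN_I\le CT_j,\qquad T_j:=\frac{n\,a_j^2\,8^{-j}}{\sqrt{\alpha_n}}.$$
Note that $1/16\le T_{j+1}/T_j\le1/4$.

Choose a constant $c_2$ such that $T_j\le c_2$ forces total variation distance at most $1/2$. Let $j$ be the least level $j\ge j_n$ with $T_j\le c_2$. Any test between the two systems errs with probability at least $1/4$. Hence $|\hat y_n-y^*|\ge a_j2^{-j}/8$ with total probability at least $1/16$.

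If $j=j_n$, then $a_j^24^{-j}\ge cs_n/n$. If $j>j_n$, then $T_j\ge c_2/16$, so
$$a_j^24^{-j}=T_j2^j\sqrt{\alpha_n}/n\ge c\,2^{j-j_n}/n.$$
In this case we also have $c_2\ge T_j\ge16^{j_n-j}T_{j_n}\ge c\,16^{j_n-j}s_n$. Thus $2^{j-j_n}\ge cs_n^{1/4}$. ∎

### D. Proof for Corollary 1

*(a)* By Theorem 1(b), $\sum_nR_n/\log(n+1)<\infty$ almost everywhere. Kronecker's lemma gives $\sum_{n\le N}R_n=o(\log N)$. By Theorem 1(c),
$$\sum_{n\le N}W_n^2/n=o(\log N).$$
Now $\big|(n\mathbb E|y_n-y^*|^2)^{1/2}-(\operatorname{tr}\Sigma)^{1/2}\big|\le W_n$, so Cauchy–Schwarz gives the cumulative statement.

For each $t>0$, the set $\{n:W_n>t\}$ has logarithmic density zero. If $t_n\downarrow0$ slowly enough, the set $\{n:W_n\le t_n\}$ therefore has logarithmic density one. Both limits hold along it.

*(b)* Choose $N_l\uparrow\infty$, $N_l\ge2$, with $N_l\alpha_{N_l}\ge4^l\log N_l$. Since $\alpha_n\ge\alpha_1/n$, the level $j_n$ takes at most $C\log N_l$ values on the block $[N_l,N_l^2]$. Spread mass $2^{-l}$ evenly over these levels, and let $\delta$ be the sum over $l\ge1$. Then $s_n\ge c2^l$ on the $l$-th block.

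Let $P_n(G,\theta)$ be the conditional probability of the event in Theorem 2(b). Let $X_l$ be its average over the $l$-th block, with weights proportional to $1/n$. Then $X_l\in[0,1]$ has mean at least $1/16$. By the reverse Fatou lemma and Fubini's theorem, some $G$ has $\limsup_lX_l>0$ on a set of offsets of positive measure.

Fix such an offset. There is $t>0$ such that, for infinitely many $l$, we have $P_n\ge t$ on a part of the block with relative weight at least $t$. On that part, $n\mathbb E|\hat y_n-y^*|^2\ge ct2^{l/4}$. The block carries asymptotically half of $\sum_{n\le N_l^2}1/n$, so both assertions follow.

*(c)* Choose $N_l\uparrow\infty$ with $N_l\alpha_{N_l}\ge4^l$, and put mass $2^{-l}$ on the level $j_{N_l}$. Repeat the argument with $X_l=P_{N_l}$. ∎

## Appendix III. Proof for Theorem 3

*(a)* Let $\tilde h$ be as in Appendix I-A, and let $\mathbf e_l$ be the coordinate vectors. On each line parallel to $\mathbf e_l$, the derivative of $\tilde h$ is bounded by $C$ and has total variation at most $C$. The second difference
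$$\tilde h(z+t\mathbf e_l)-2\tilde h(z)+\tilde h(z-t\mathbf e_l)$$
is therefore at most $Ct$ pointwise, and has $L^1$ norm at most $Ct^2$ on the line. The lines meeting $3B$ have cross-section at most $C\sigma^{d-1}$. Hence its squared $L^2(\mathbb R^d)$ norm is at most $Ct^3\sigma^{d-1}$.

We also have
$$\min\{r|\omega|,1\}^4\le\frac Cr\sum_{l=1}^d\int_0^r|e^{it\omega_l}-1|^4dt .$$
By (8) and Plancherel's theorem, $\bar b(r)^2\le Cr/\sigma$ for $r\le\sigma$.

Lemma 8 now gives $\mathbb E_\theta\varepsilon_k^2\le C\alpha_k^{3/2}/\sigma$ when $r_k\le\sigma$. When $r_k>\sigma$, the same bound follows from $\varepsilon_k^2\le C\alpha_k$. Therefore
$$\mathbb E_\theta R_n\le\frac C\sigma\,n^{-1-\tau}\sum_{k\le n}k^{\tau-3a/2}\le\frac C\sigma\,n^{-\min\{1,3a/2\}},$$
and Theorem 1(a) gives the stated bound.

If $a>2/3$, the middle expression is $o(1/n)$. Theorem 1(c) and dominated convergence then give $\mathbb E_\theta W_n^2\to0$, which implies the stated limit.

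*(b)* Take $d_1=d_2=1$, $f=0$ and $g(x,y)=|x|$. Use uniform fast noise, no slow noise, and $\theta$ uniform on $[-\sigma,\sigma]^2$. By (13), $\mathbb E|x_k|\ge4c\sqrt{\alpha_n}$ for $2\le k\le n$. Hence $\mathbb Ey_n-v\ge2c\sqrt{\alpha_n}$ for $n\ge3$.

Since $y^*=|u|+v$, the bias is at least $c\sqrt{\alpha_n}$ whenever $|u|\le c\sqrt{\alpha_n}$. For large $n$ this event has probability $c\sqrt{\alpha_n}/\sigma$. The smoothed error is thus at least $c^3\alpha_n^{3/2}/\sigma$.

*(c)* Here $\tilde h\in H^s(\mathbb R^d)$ and $\min\{r|\omega|,1\}^4\le(r|\omega|)^{2s}$. So (8) gives $\bar b(r)^2=\mathcal O(r^{2s-2})$, and Lemma 8 gives $\mathbb E_\theta\varepsilon_k^2=\mathcal O(\alpha_k^s)$. Conclude as in (a). ∎

## Appendix IV. Proofs for Applications

In both Q-learning algorithms, take $Z_n=(X_n,a_n,X_{n+1})$, restricted to transitions of positive probability. This chain is finite and irreducible. Let $\Pi$ be the diagonal matrix of stationary state-action probabilities.

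The cost perturbation adds $\Pi k'$ to the mean fast map, and the centered update is Lipschitz in the iterate and in this offset. Each coordinate of the mean maps is concave. Thus Assumptions 2 and 4 hold.

### A. Proof for Corollary 2

By [1, Proposition 1(a)], the mean fast map is a contraction in $Q$ under a weighted max-norm. The costs cancel in differences, so the norm and the factor do not depend on them.

Let $T$ be the largest expected return time to $i_0$ over deterministic stationary policies. Write the slow update with $\beta_n=T/n$ and $g(Q,\rho)=\rho+T^{-1}\min_aQ(i_0,a)$.

At the fast fixed point, $\min_aQ(i_0,a)$ is the minimum over such policies of
$$(\text{expected cost until return to }i_0)-\rho\cdot(\text{expected return time}).$$
The reduced slow map therefore has slopes in $[0,1-1/T]$, for all costs. Hence $\mu=1-1/T$ and $\beta_0(1-\mu)=1$.

It remains to produce an offset in the slow coordinate. Draw $t$ uniformly from $[-\sigma,\sigma]$, independently of $k'$. Let $\mathbf 1_0$ be the indicator vector of the entries $(i_0,\cdot)$. These entries never appear in the minimum in the fast update. So $(Q_n-t\mathbf 1_0,\rho_n)$ satisfies (1) with
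$$\theta=\big(\Pi(k'-t\mathbf 1_0),\ t/T\big).$$
This is an invertible linear image of $(k',t)$, so it is $\sigma$-smooth. The slow iterate and its limit are unchanged. Theorem 3(a) completes the proof. ∎

### B. Proof for Corollary 3

Here $\mu=0$, so $\beta_0=1$ is allowed. For any $v$, the pair $(x_n,y_n+v)$ satisfies (1) with slow offset $v$ and has the same error. We may therefore adjoin an independent uniform $v$.

We have $S=-\mathrm{Id}$ and $\Lambda=J^{-1}$, so (2) gives $\Sigma=\Gamma=J^{-1}\Gamma_0J^{-\top}$. Part (a) follows from Corollary 1(a) and Fubini's theorem, on exhausting the offsets by bounded sets.

For discounted Q-learning, the mean fast map is a max-norm contraction [1, Section V-B]. Part (b) follows from Theorem 3(a). ∎

## Appendix V. Auxiliary Lemmas

**Lemma 9.** *Let $\varphi_k,m_k,m_k'$ be as in Section IV-B. For deterministic matrices $N_k$,*
$$\Big\|\sum_{k=j}^{n-1}N_k\varphi_k(Z_k)\Big\|_q\le C\Big(\sum_{k=j}^{n-1}|N_k|^2m_k^2\Big)^{1/2}+C\sum_{k=j+1}^{n-1}\big(|N_k-N_{k-1}|m_k+|N_{k-1}|m'_{k-1}\big).$$

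*Proof.* Put $V_k=\frac12\sum_{l\ge0}\big((\mathrm{Id}+P)/2\big)^l\varphi_k$. Then $V_k-PV_k=\varphi_k$. By Assumption 2, the linear map $\varphi_k\mapsto V_k$ is bounded in the supremum norm. With the martingale differences $M_{k+1}=V_k(Z_{k+1})-PV_k(Z_k)$,
$$
\begin{aligned}
\sum_{k=j}^{n-1}N_k\varphi_k(Z_k)={}&\sum_{k=j}^{n-1}N_kM_{k+1}+N_jV_j(Z_j)-N_{n-1}V_{n-1}(Z_n)\\
&+\sum_{k=j+1}^{n-1}\big((N_k-N_{k-1})V_k+N_{k-1}(V_k-V_{k-1})\big)(Z_k).
\end{aligned}\tag{15}
$$
By the inequalities of Burkholder and Minkowski, the first term of the claimed bound controls the martingale. It also controls the two boundary terms. The triangle inequality handles the last sum. ∎

**Lemma 10.** *(a) Consecutive elements of $\mathcal T$ differ by a factor of at least four. For each dyadic $r$, $\sum_{n:\,r_n=r}1/n\le C$.*

*(b) Fix $c\in(0,1]$ and put $\Pi_{k,n}=\prod_{j=k+1}^{n-1}(1-c\alpha_j)$. Then $\Pi_{k,n}\le C(k/n)^3$, and for $s\in[0,2]$,*
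$$\sum_{k<n}\Pi_{k,n}\big(\alpha_k+1_{\mathcal T}(k)\big)\alpha_k^s\le C\alpha_n^s .$$

*Proof.* (a) If $n<n'$ lie in $\mathcal T$, then $\sqrt{\alpha_n}>r_{n+1}\ge2r_{n'+1}\ge2\sqrt{\alpha_{n'+1}}$. Since $n\alpha_n$ is non-decreasing, $n'+1>4n$.

If $k\le n$ and $r_k=r_n$, then $(n/k)^{a_0}\le\alpha_k/\alpha_n<4$. This gives the second claim.

(b) The bound on $\Pi_{k,n}$ holds because $c\alpha_j\ge3/j$ for large $j$. With $\alpha_k^s\le(n/k)^2\alpha_n^s$ and part (a), it bounds the sum over $\mathcal T$ by $C\alpha_n^s\sum_{k\in\mathcal T,\,k<n}k/n\le C\alpha_n^s$.

The remaining sum $t_n$ satisfies $t_{n+1}=(1-c\alpha_n)t_n+\alpha_n^{1+s}$. Suppose $t_n\le M\alpha_n^s$ with $M\ge2/c$. Then
$$t_{n+1}\le M(1-c\alpha_n/2)(1+1/n)^2\alpha_{n+1}^s .$$
Since $n\alpha_n\to\infty$, this is at most $M\alpha_{n+1}^s$ beyond a fixed index. Choose $M$ large enough to cover the earlier indices. ∎
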